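# TODD'S LOW-COMPLEXITY ALGORITHM TAKES ONLY FINITELY MANY CENTERING STEPS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Todd and Vial proved that, after its initial centering phase, Todd's low-complexity algorithm takes at most three centering steps per affine-scaling step. We reverse this ratio for the same algorithm and parameters: after that phase, every centering step is followed by at least three affine-scaling steps. We also prove that the entire infinite run contains only finitely many centering steps. If the starting point has the same cost as some point of the central path, their number after the initial phase is at most a constant times the least number of line segments needed to traverse a fixed Euclidean neighborhood of the primal-dual central path. We assume primal and dual strict feasibility and a nonconstant objective, but no nondegeneracy.

**Key Words:** linear programming, interior-point method, affine scaling, curvature of the central path.

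## 1 Introduction

Predictor-corrector methods for linear programming combine steps that improve the objective with steps that restore centrality. Their guarantees usually allow a fixed number of correctors for each predictor; the primal-dual method of Mizuno, Todd and Ye [8], for example, uses one. In Todd's low-complexity algorithm [11] the predictor is Dikin's affine-scaling step [6], the corrector is a constant-cost centering step, and both have length .2 in the scaled space. A corrector is taken only when a measure of centrality reaches a threshold.

Todd and Vial [12, Theorem 1] showed that, with threshold .25 or .3, at most three centering steps separate two affine-scaling steps. They lowered this to one for a modified algorithm with full Newton steps and threshold .25. We know of no later improvement. In their experiments the unmodified algorithm never centered again after the initial phase, which they left unexplained. Affine-scaling iterates are known to have centering properties in the limit (Megiddo and Shub [7], Tsuchiya and Muramatsu [13]), but those asymptotic results do not count corrections along the way.

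We strengthen the theorem of [12] in two ways, without changing the algorithm. First, after the initial phase, each centering step is followed by at least three affine-scaling steps. Second, the total number of centering steps has a bound that does not depend on the precision. Suppose the starting point has the cost of some point on the central path. Then the number of centering steps after the initial phase is at most a constant times the number of predictor steps of *any* method that follows the path to optimality along line segments in a fixed primal-dual Euclidean neighborhood.

Benchmarks of this kind are studied by Allamigeon, Dadush, Loho, Natura and Végh [2]. Dadush, Ma, Natura and Végh [5] showed that the iteration count of a trust-region method meets this one up to a constant. Our bound concerns only the centering steps, and does not lower the order of the total iteration count.

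Section 2 estimates the effect of one step and relates it to the shape of the central path. Section 3 proves the main theorems and gives a matching example. Section 4 answers another question of [12] by deriving the convergence rate without the primal-dual potential function.

## 2 Preliminary Results

The problem and its dual are

$$(\mathrm P)\quad \min\{c^Tx: Ax=b,\ x\ge0\},\qquad (\mathrm D)\quad \max\{b^Ty: A^Ty+s=c,\ s\ge0\},$$

where $A$ is $m\times n$ of rank $m\ge1$. Throughout, both problems have strictly feasible points and $c$ is not in the row space of $A$. Products, quotients and logarithms of vectors are componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. Constants in $O(\cdot)$ are absolute unless we say otherwise.

Let $W:=\{y\in\mathbb R^n:Ay=0,\ c^Ty=0\}$. For strictly feasible $x$ put $X:=\operatorname{diag}(x)$ and $W/x:=X^{-1}W$. Let $r$ be the projection of $e$ onto $W/x$, and set $\delta(x):=\|r\|$. The vector $r$ is denoted $\bar d_\alpha$ in [12]. Let $\bar c_p$ be the projection of $Xc$ onto the null space of $AX$. We consider steps

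$$x^+=x(e+\gamma d),\qquad \gamma=.2 .$$

A *centering step* has $d=r/\|r\|$. An *affine-scaling step* has $d=-\bar c_p/\|\bar c_p\|$, which is orthogonal to $W/x$.

Part (a) of our first result is essentially [12, Proposition 5]. Part (b) exploits the orthogonality just noted.

**Proposition 1** *Let $\delta=\delta(x)$.*

*a) If $\delta\ge.2$, a centering step gives $\delta(x^+)\le1.2\delta-.2$.*

*b) An affine-scaling step gives*

$$\delta(x^+)^2\le1.02\delta^2+.4\delta\sqrt{(\delta^2+.04)/2}+.0016, \tag{1}$$

*and, if $.2\le\delta\le1$,*

$$\delta(x^+)^2\le1.298\delta^2+.01072\delta+.0016. \tag{2}$$

**Proof:** The orthogonal complement of $W/x$ is $XW^\perp$. Hence $\delta(x^+)\le\|e-(e+\gamma d)w\|$ for every $w\perp W/x$. In (a), the choice $w=e-r$ gives the bound $\|(\delta-\gamma)d+\gamma\delta d^2\|\le\delta-\gamma+\gamma\delta$.

In (b), the choice $w=e-r-\gamma d$ gives $\delta(x^+)\le\|r+\gamma d(r+\gamma d)\|$. This settles the case $\delta=0$. Otherwise put $\hat r=r/\delta$, so that $d$ and $\hat r$ are orthonormal. Summing the positive and the negative components of a product $vv'$ separately shows that

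$$\|vv'\|^2\le\tfrac12\left(\|v\|^2\|v'\|^2+(v^Tv')^2\right).$$

With $\sigma_1=\sum_j d_j\hat r_j^2$ and $\sigma_2=\sum_j d_j^2\hat r_j$, we therefore have

$$\delta(x^+)^2\le\delta^2+2\gamma\delta(\delta\sigma_1+\gamma\sigma_2)+\gamma^2(\delta^2/2+\gamma^2).$$

Bessel's inequality gives $\sigma_1^2+\sigma_2^2\le\|d\hat r\|^2\le1/2$, and (1) follows.

For (2), let $U=(d+\hat r)/\sqrt2$ and $V=(d-\hat r)/\sqrt2$. These are orthonormal, so $U_j^2+V_j^2\le1$. We claim that, with $k=3-2\sqrt2$,

$$U_j(U_j^2-V_j^2)\le U_j^2+kV_j^2 .$$

By scaling it suffices to check this on the unit circle. There the right side minus the left is $(1-U_j)(2U_j^2+(1+k)U_j+k)$, and the quadratic factor has zero discriminant. Summing over $j$ gives $\sigma_1+\sigma_2\le(1+k)/\sqrt2<.829$.

The vector $\sigma^*=(.695,.134)$ has coordinate sum $.829$ and squared norm greater than $1/2$. Thus $\sigma^*-(\sigma_1,\sigma_2)$ has nonnegative inner product with both $(1,1)$ and $\sigma^*$. For $.2\le\delta\le1$, the vector $(\delta,\gamma)$ is a nonnegative combination of these two. Hence $\delta\sigma_1+\gamma\sigma_2\le.695\delta+.134\gamma$, which yields (2). □

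To follow many steps we need a second measure of centrality. The feasible points in $x+W$ form a bounded set. Let $z$ minimize the barrier $-\sum_j\ln x_j$ on this set. We call $z$ the *center* of $x$; it is characterized there by $e/z\in W^\perp$. Put

$$u=z/x,\qquad \eta=u-e,\qquad \xi=e/u-e,\qquad \phi=\eta+\xi=\frac{\eta^2}{e+\eta}=\frac{\xi^2}{e+\xi},\qquad \Phi=e^T\phi .$$

With $\Omega(v):=\sum_j(v_j-\ln(1+v_j))$, define $L(x):=\Omega(\eta)$. This is the Bregman distance of the barrier between $z$ and $x$, a type of Lyapunov function familiar from mirror descent. We have $\Omega(\eta)+\Omega(\xi)=\Phi$ and $e^T\xi=0$. Moreover,

$$L(x)=\max\{-e^T(y/x)-\Omega(y/z):\ y\in W,\ z+y>0\}, \tag{3}$$

with the maximum at $y=x-z$. Indeed, at that point the concave maximand has gradient $-e/z\in W^\perp$ and value $\Phi-\Omega(\xi)$.

**Proposition 2** *Let $\delta=\delta(x)<1$.*

*a) We have $\|\eta\|,\|\xi\|\le\delta/(1-\delta)$ and $0\le L(x)\le\Phi\le\delta^2/(1-\delta)$.*

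*b) If $.25\le\delta\le.35$, a centering step decreases $L$ by at least $1/2000$.*

**Proof:** Define $\lambda\ge0$ by $\Phi=\lambda^2/(1+\lambda)$. The formulas for $\phi$ give $\|\eta\|,\|\xi\|\le\lambda$. Since $\eta\in W/x$, we have $\Phi=e^T\eta=r^T\eta\le\delta\lambda$. Thus $\lambda\le\delta/(1-\delta)$, proving (a). Also $x/z\perp W/x$, so $\delta\le\|\xi\|\le\lambda$.

A centering step leaves $z$ unchanged. With $v=\gamma r/\delta$ and $\psi(t)=\ln(1+t)-t/(1+t)$,

$$L(x^+)-L(x)=-\eta^Tv+\sum_j\frac{\eta_jv_j^2}{1+v_j}+\sum_j\psi(v_j).$$

The function $\psi(t)/t^2=\int_0^1\sigma(1+\sigma t)^{-2}d\sigma$ is decreasing, so the last sum is at most $\psi(-.2)<.027$. Since $\eta^Tv=\gamma\Phi/\delta\ge\gamma\lambda/(1+\lambda)$,

$$L(x^+)-L(x)\le-\frac{.2\lambda}{1+\lambda}+.05\lambda+.027 .$$

Here $.25\le\lambda<1$. The right side decreases on this range and equals $-.0005$ at $\lambda=.25$. □

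Write the central path as $(z(\tau),s(\tau))$, $\tau\in\mathbb R$, where $z(\tau)s(\tau)=\mu e$ and $\mu=\exp(-\tau)$. It is standard that $c^Tz(\tau)$ decreases strictly to the optimal value. Its limit as $\tau\to-\infty$ is the cost of the analytic center if the feasible region is bounded, and $+\infty$ otherwise.

We say that $x$ has *position* $\tau$ if $c^Tx=c^Tz(\tau)$; its center is then $z(\tau)$. A strictly feasible point fails to have a position only if the region is bounded and the point costs at least as much as the analytic center. Centering steps preserve the position, and affine-scaling steps increase it.

Let $P=P(\tau)$ project onto the null space of $A\operatorname{diag}(z(\tau))$, and let $Q=I-P$. For two parameters $\tau,\tau^+$ put

$$\theta=\exp(\tau-\tau^+),\qquad g=e-\frac{z(\tau^+)}{z(\tau)},\qquad g'=e-\frac{s(\tau^+)}{s(\tau)},\qquad G=gg'.$$

Feasibility and $(e-g)(e-g')=\theta e$ give

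$$Pg=g,\qquad Qg'=g',\qquad e^TG=0,\qquad g+g'=(1-\theta)e+G. \tag{4}$$

Finally, let $\nu:=\|G\|+\max_j\max\{-g_j,0\}$. The next result shows that an affine-scaling step can raise $L$ only by a multiple of $\nu$, a quantity determined by the stretch of central path that the step passes.

**Proposition 3** *Let $x^+=x(e-a)$ be an affine-scaling step from position $\tau$ to position $\tau^+$, with $\delta(x)\le.3$ and $\delta(x^+)\le.35$. Put $E=\sum_j|g_j|\phi_j$. Then $\|\ln(e-g)\|=O(1)$, $\|g\|\ge.14$, and*

$$\|a-g\|=O(\|\eta g\|+\nu), \tag{5}$$

$$L(x^+)-L(x)\le-E/20+O(\nu). \tag{6}$$

**Proof:** By proposition 2, $\|\eta\|\le3/7$, $\Phi\le9/70$ and $\|u^+-e\|\le7/13$. Since $e-g=u^+(e-a)/u$ and $\|a\|=.2$, both $\|\ln(e-g)\|$ and $\|g\|$ are $O(1)$.

The vectors $x-x^+$ and $z-z^+$ have the same cost, so $w:=a/u-g$ lies in $W/z$ and $uw$ lies in $W/x$. Hence $a^T(uw)=0$. This says $\|a\|^2=a^T(ug)$, and so $\|g\|\ge.14$.

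By (4), $g-G=(1-\theta)e-g'$ is orthogonal to $W/z$. Therefore

$$|g^Tw|\le\nu\|w\|,\qquad |g^T\xi|\le\nu\|\xi\| .$$

Substituting $a=u(w+g)$ into $a^T(uw)=0$ gives $\|uw\|^2=-((u+e)\eta g)^Tw-g^Tw$. Thus $\|w\|=O(\|\eta g\|+\nu)$, and (5) follows from $a-g=uw+\eta g$.

For (6) we need explicit constants. Expanding the square,

$$\|a-g\|^2=\sum_ja_jg_j\phi_j+a^T(uw)-g^Tw\le.2E+O(\nu).$$

Let $v:=u^+/u-e=(a-g)/(e-a)$. Then $\|v\|^2\le.3125E+O(\nu)$. Using $\eta^2=u\phi$ and $a_j^2\le2a_jg_j+(a_j-g_j)^2$, we also get

$$\|\eta a\|^2\le\tfrac{10}{7}\left(.4E+\Phi\|a-g\|^2\right)\le.61E+O(\nu).$$

Each $1+v_j$ is at least $(6/13)(7/10)=21/65$, so $\Omega(v)\le\frac{65}{42}\|v\|^2\le1.55\|v\|^2$. Since $v=a-g+av$,

$$L(x^+)-L(x)=\eta^Tv+\Omega(v)=\eta^T(a-g)+(\eta a)^Tv+\Omega(v).$$

As $\eta^Ta=0$, the first term equals $-\phi^Tg+\xi^Tg\le-E+O(\nu)$. The other two add up to at most $\frac12\|\eta a\|^2+2.05\|v\|^2\le.95E+O(\nu)$. □

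We now study the path itself. Let $p=Pe$, $q=Qe$, $\Pi=\operatorname{diag}(p)$ and $\kappa=\|pq\|$, and let a dot denote $d/d\tau$. Differentiating $zs=\mu e$ gives $\dot z=-zp$ and $\dot s=-sq$. Differentiating $P(y/z)=y/z$ for fixed $y$ with $Ay=0$ gives $\dot PP=Q\Pi P$. Hence

$$\dot P=Q\Pi P+P\Pi Q,\qquad \dot p=(P-Q)(pq),\qquad \|\dot p\|=\kappa. \tag{7}$$

Since $(q_j-p_j)^2=1-4p_jq_j$ and the derivative of $pq$ is $(q-p)\dot p$,

$$\|p\|_\infty,\|q\|_\infty\le\sqrt{1+4\kappa},\qquad |\dot\kappa|\le\kappa\sqrt{1+4\kappa}\quad\text{where }\kappa>0. \tag{8}$$

For an interval $J$ define

$$K(J):=\int_J\min\{\sqrt\kappa,\kappa^2\}\,d\tau .$$

The larger integral $\int_J\sqrt\kappa\,d\tau$ is the curvature integral of Sonnevend, Stoer and Zhao [10], and calculations like (7) and (8) are standard in its study (see also Monteiro and Tsuchiya [9]).

We shall split the indices into a set $B$ on which $z$ hardly moves and a set $N$ on which $s$ hardly moves. This device is called polarization in [2] and is implicit in Vavasis and Ye [14]. For any partition $(B,N)$, with indicator vectors $e_B,e_N$, put

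$$\pi=p-e_N,\qquad D=\operatorname{diag}(e_B-e_N),\qquad \rho_j=\begin{cases}1-g_j,&j\in B,\\ 1-g'_j,&j\in N.\end{cases}$$

Then

$$pq=D\pi-\pi^2,\qquad \ln\rho=-\int_\tau^{\tau^+}D\pi,\qquad G=(e-\rho)(e-\theta e/\rho). \tag{9}$$

From $p^Tq=0$ we get $e^TD\pi=\|\pi\|^2$. Together with $e^TG=0$ this yields

$$\Omega(\rho-e)+\theta\,\Omega(e/\rho-e)=-(1-\theta)e^T\ln\rho=(1-\theta)\int_\tau^{\tau^+}\|\pi\|^2. \tag{10}$$

For $0<\beta<1$, let $\mathcal N(\beta)$ be the set of strictly feasible pairs $(x,s)$ with $\|nxs/(x^Ts)-e\|\le\beta$. The *parameter* of such a pair is $-\ln(x^Ts/n)$.

**Proposition 4** *If $J$ is the set of parameters of a line segment contained in $\mathcal N(\beta)$, then $K(J)$ is bounded by a constant depending only on $\beta$.*

**Proof:** In this proof constants may depend on $\beta$. We may assume that $J$ is compact, of length $H>0$.

Let $(x,s)$ be on the segment, with parameter $\tau$ and $\mu=\exp(-\tau)$. The vectors $x/z(\tau)-e$ and $s/s(\tau)-e$ are orthogonal, so their $\Omega$-values add up to $\Omega(xs/\mu-e)=O(1)$. Consequently

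$$\|\ln(x/z(\tau))\|+\|\ln(s/s(\tau))\|=O(1). \tag{11}$$

Take a second pair $(x^+,s^+)$ on the segment, with parameter $\tau^+>\tau$, and let $M=(x^+s+xs^+)/\mu$. The duality gap is affine along the segment. At the point with weight $\lambda$ on the first pair we therefore have

$$\lambda^2w_1+(1-\lambda)^2\theta w_0+\lambda(1-\lambda)M=(\lambda+(1-\lambda)\theta)w_\lambda,$$

where the normalized products $w_\lambda$ satisfy $\|w_\lambda-e\|\le\beta$. Taking $\lambda=1/2$ gives $\|M-(1+\theta)e\|\le6$. Taking $\lambda=(1-\beta)/4$ gives $\lambda M_j\ge2\lambda^2-2\theta$, so $M_j\ge\lambda$ when $\theta\le\lambda^2/2$.

The corresponding vector for the central pairs is $\hat M=(e-g)+(e-g')=(1+\theta)e-G$. By (11), it arises from $M$ by multiplying each of the two positive summands by a vector whose logarithm has norm $O(1)$. Hence $\|G\|$, $\|g\|_\infty$ and $\|g'\|_\infty$ are $O(1)$. Also $1/\hat M_j=O(1)$: for small $\theta$ use the bound on $M_j$, and otherwise use $\hat M_j\ge2\sqrt\theta$.

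Suppose $H\ge\ln2$, and let $\tau,\tau^+$ be the endpoints of $J$. Choose the partition so that $\rho_j=\max\{1-g_j,1-g'_j\}$. Then $\rho_j\ge\sqrt\theta$, so (9) gives $\|\rho-e\|\le\|G\|/(1-\sqrt\theta)=O(1)$. Moreover $\rho_j\ge\hat M_j/2$ is bounded away from zero. By (10), $\int_J\|\pi\|^2=O(1)$. Since $\kappa\le\|\pi\|+\|\pi\|^2$, the integrand of $K$ is at most $4\|\pi\|^2$, and we are done.

Suppose $H<\ln2$. Given $\tau\in J$, let $\tau^+$ be the farther endpoint. Interchanging $\tau$ and $\tau^+$ divides $G$ by $\theta\in(1/2,2)$, so the bounds on $G,g,g'$ hold in either order. By (4),

$$(1-\theta)^2pq=(g-PG)(g'-QG),$$

which has norm $O(1)$. Thus $\sqrt\kappa=O(1/H)$ on $J$. □

The last result of this section describes the intervals on which $\kappa$ is small. They may be arbitrarily long.

**Proposition 5** *Let $0<\epsilon\le1/8$. Suppose that $\kappa\le\epsilon$ on a compact interval $J$ and that $K(J)\le\epsilon^2/8$. Then there is a partition $(B,N)$ such that $\|\pi\|\le2\epsilon$ on $J$ and, for all $\tau\le\tau^+$ in $J$:*

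*a) $z_j(\tau^+)/z_j(\tau)$ is at most $1+O(\epsilon)$ for $j\in B$, and at most $(1+O(\epsilon))\theta$ for $j\in N$;*

*b) $\nu+\|g-(1-\theta)e_N\|=O\left(\int_\tau^{\tau^+}\|\pi\|\right)$;*

*c) $\int_J\|\pi\|=O\left(\epsilon(1+\sqrt{|N|})\right)$.*

**Proof:** No $p_j$ equals $1/2$ on $J$, so $N=\{j:p_j>1/2\}$ is constant there. For this partition $|p_jq_j|\ge|\pi_j|/2$. Hence $\|\pi\|\le2\kappa$ and $\int_J\|\pi\|^2\le\epsilon^2/2$. Now (10) gives $\|\ln\rho\|=O(\epsilon)$, which proves (a).

The vector $g-(1-\theta)e_N$ has components $1-\rho_j$ on $B$ and $\theta(1-1/\rho_j)$ on $N$. Its norm and $\|G\|$ are therefore $O(\|\ln\rho\|)$, and (b) follows from (9).

For (c), let $\chi^2=\sum_{i\in N,\,j\in B}P_{ij}^2$. By (7), $\dot P_{ii}=2\sum_jP_{ij}^2(p_i-p_j)$. So

$$\frac d{d\tau}\sum_{i\in N}P_{ii}=2\sum_{i\in N,\,j\in B}P_{ij}^2(p_i-p_j)\ge2(1-4\epsilon)\chi^2\ge\chi^2 .$$

Since $0\le P_{ii}\le1$, we obtain $\int_J\chi^2\le|N|$.

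Consider the orthogonal matrix $R=(P-Q)D$. The commutator of $P$ and $D$ has norm $O(\chi)$, so $\|R^2-I\|=O(\chi)$. From (7) and $Q\Pi P=Q(\Pi P-P\Pi)$ we get $\|\dot R\|=O(\chi+\|\pi\|)$. Furthermore $\dot\pi=R\pi-(P-Q)\pi^2$. It follows that

$$\frac d{d\tau}\,\pi^TR\pi\ge2\|\pi\|^2-O(\chi+\|\pi\|)\|\pi\|^2,\qquad \|\dot\pi\|\le\|\pi\|+\|\pi\|^2 .$$

By the second inequality, $\pi$ vanishes everywhere on $J$ or nowhere. In the latter case $\Lambda=\pi^TR\pi/\|\pi\|$ satisfies $|\Lambda|\le\|\pi\|\le2\epsilon$ and

$$\dot\Lambda\ge\|\pi\|-O(\chi\|\pi\|+\|\pi\|^2).$$

Integrating over $J$ and applying the Cauchy–Schwarz inequality proves (c). □

## 3 Application to the Number of Centering Steps

Todd's algorithm starts from a strictly feasible $x^0$. It takes a centering step when $\delta(x)\ge\Delta$ and an affine-scaling step otherwise. As in [12], $\gamma=.2$ and $\Delta$ is $.25$ or $.3$. We let the algorithm run forever. The *initial phase* consists of the steps before the first affine-scaling step. It is finite, because each of its steps lowers the barrier by at least $\gamma\Delta-\gamma^2/(2(1-\gamma))\ge.025$ within a fixed bounded set.

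**Theorem 1** *After the initial phase, all iterates satisfy $\delta(x)<.35$, and every centering step is followed by at least three consecutive affine-scaling steps.*

**Proof:** Consider an affine-scaling step, and suppose a centering step comes next. The bounds of proposition 1 increase with $\delta$ and give the following strict upper bounds on $\delta$.

| | $\Delta=.25$ | $\Delta=.3$ |
|---|---|---|
| after the affine-scaling step | .297 | .3488 |
| after the centering step | .157 | .21856 |
| one step later | .2 | .25681 |
| two steps later | .242 | .3 |

The first column uses (1) for the affine-scaling steps. The second uses (2) when $\delta\ge.2$; when $\delta<.2$, (1) gives the smaller bound $.242$. In each of the last three rows the iterate is below the threshold, so an affine-scaling step is taken from it. In particular, the next centering step again comes directly after an affine-scaling step. The first row holds after every affine-scaling step, so induction completes the proof. □

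For a nonempty interval $J$, let $S_\beta(J)$ be the least number of line segments in $\mathcal N(\beta)$, with or without their endpoints, whose parameters cover $J$. The segments need not be joined to one another. We can now state the main result.

**Theorem 2** *Let $T(J)$ be the number of centering steps taken after the initial phase at iterates with position in the interval $J$, which may be unbounded. There are an absolute constant $C$ and, for each $\beta\in(0,1)$, a constant $C_\beta$ depending only on $\beta$, such that*

$$T(J)\le C\,(1+K(J))\le C_\beta\,S_\beta(J).$$

**Proof:** The second inequality follows from proposition 4. For the first we may assume that $J$ is compact. Let $\epsilon\le1/8$ be a small absolute constant, to be fixed in case 3 below. Cut $J$ into at most $1+8K(J)/\epsilon^2$ intervals, each with $K\le\epsilon^2/8$. It suffices to bound the number of centering steps in one such interval $J'$ by a constant.

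Either $\kappa\le\epsilon$ throughout $J'$, or $\kappa\ge\epsilon/2$ throughout $J'$. Indeed, by (8) a passage between $\epsilon/2$ and $\epsilon$ needs an interval of length at least $\ln2/\sqrt{1.5}>1/2$, which would contribute more than $\epsilon^2/8$ to $K$.

The iterates with position in $J'$ are consecutive. Take any finite stretch of them, and let $T$ be the number of centering steps in it. Write $x^k$, $z^k$, $\tau_k$ for the iterates, their centers and their positions, and put $h_k=\tau_{k+1}-\tau_k$. Theorem 1 allows us to apply propositions 2 and 3, which give

$$\frac T{2000}+\frac1{20}\sum_kE_k=O\Big(1+\sum_k\nu_k\Big). \tag{12}$$

The sums run over the affine-scaling steps within the stretch.

*Case 1: $\kappa\ge\epsilon/2$ on $J'$.* In this case only, constants may depend on $\epsilon$. We have $\sqrt{1+4\kappa}=O(\min\{\sqrt\kappa,\kappa^2\})$, so $\int_{J'}\sqrt{1+4\kappa}=O(1)$. By (8), each of $\kappa$, $z_j$ and $s_j$ varies by at most a constant factor on $J'$. If $H$ is the length of $J'$ and $\bar\kappa$ the maximum of $\kappa$ there, then $H\sqrt{\bar\kappa}=O(1)$ and $\|p\|_\infty=O(\sqrt{\bar\kappa})$. For $\tau',\tau''\in J'$, (7) gives

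$$\|p(\tau')q(\tau'')\|\le\bar\kappa+O(\sqrt{\bar\kappa})H\bar\kappa=O(\bar\kappa).$$

For step $k$, the vectors $g$ and $g'$ are the integrals of $zp/z(\tau_k)$ and $sq/s(\tau_k)$ over $[\tau_k,\tau_{k+1}]$. Hence $\|g\|_\infty=O(h_k\sqrt{\bar\kappa})$ and $\|G\|=O(h_k^2\bar\kappa)$. Thus $\sum\nu_k=O(1)$, and (12) bounds $T$.

In the remaining cases $\kappa\le\epsilon$ on $J'$, and we take $(B,N)$ from proposition 5.

*Case 2: $|N|\le\epsilon^{-2}$.* Parts (b) and (c) of that proposition give $\sum\nu_k=O(1)$, and again (12) bounds $T$.

*Case 3: $h:=|N|^{-1/2}<\epsilon$.* We show that a run of consecutive affine-scaling steps, however long, raises $L$ by only $O(\epsilon)$.

Put $\ell_k=\int_{\tau_k}^{\tau_{k+1}}\|\pi\|\le2\epsilon h_k$. Proposition 5 and (12) give

$$\nu_k=O(\ell_k),\qquad \sum_k(E_k+\ell_k)=O(\epsilon/h). \tag{13}$$

Consider step $k$, in the notation of proposition 3. For $j\in N$ we have $-\ln(1-g_j)=\int p_j\ge h_k/2$. Since $\|\ln(e-g)\|=O(1)$, it follows that $h_k=O(h)$.

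Let $\zeta=1-\theta\le h_k$ and $a'=a-\zeta e_N$. Then $\|g-\zeta e_N\|=O(\ell_k)$, so $\|g\|_\infty=O(h_k)$. By (5), $\|a'\|=O(\|\eta g\|+\ell_k)$. As $\|\eta g\|^2=\sum_ju_j\phi_jg_j^2$, we obtain both

$$\|a'\|=O(h_k)\qquad\text{and}\qquad\|a'\|^2=O(h_k(E_k+\ell_k)).$$

Along a continuous affine-scaling trajectory, $e/x$ is constant modulo $W^\perp$ (Bayer and Lagarias [3], Adler and Monteiro [1]). For the discrete step,

$$e/x^{k+1}-e/x^k=a/x^k+a^2/x^{k+1}.$$

Both $a/x^k$ and $g/z^{k+1}=e/z^{k+1}-e/z^k$ lie in $W^\perp$. Therefore

$$e/x^{k+1}-e/x^k\equiv f^k/z^{k+1}\pmod{W^\perp},\qquad f^k:=u^+a^2-\zeta g. \tag{14}$$

On $B$ we have $a=a'$, and $g$ has norm $O(\ell_k)$ there. On $N$,

$$f^k=\zeta^2(u^+-e)+2\zeta u^+a'+u^+(a')^2-\zeta(g-\zeta e).$$

Since $\|u^+-e\|\le7/13$, it follows that

$$\|f^k_B\|=O(h(E_k+\ell_k)),\qquad \|f^k_N\|=O(h_k^2)=O(hh_k). \tag{15}$$

Now let $x^i,\dots,x^l$ be joined by affine-scaling steps only. Put $y=x^l-z^l\in W$, so that $\|y/z^l\|\le7/13$. By (13)–(15) and proposition 5(a),

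$$\begin{aligned}
|e^T(y/x^l)-e^T(y/x^i)|&\le\sum_{k=i}^{l-1}\|f^kz^l/z^{k+1}\|\\
&=O\Big(h\sum_{k=i}^{l-1}(E_k+\ell_k)+h\sum_{k=i}^{l-1}h_k\exp(\tau_{k+1}-\tau_l)\Big)=O(\epsilon).
\end{aligned}$$

Here the last sum is $O(1)$, by comparison with $\int_{-\infty}^{\tau_l}\exp(\tau-\tau_l)\,d\tau$.

By proposition 5(a) again, each component of $y/z^i$ is the corresponding component of $y/z^l$ times a factor in $(0,1+O(\epsilon)]$. Each summand of $\Omega$ increases as its argument moves away from zero. So for small $\epsilon$ we have $z^i+y>0$ and $\Omega(y/z^i)\le\Omega(y/z^l)+O(\epsilon)$. The vector $y$ attains the maximum in (3) for $x^l$ and is admissible in (3) for $x^i$. Hence

$$L(x^l)\le L(x^i)+O(\epsilon).$$

The constant here is absolute, so we can fix $\epsilon$ to make the increase at most $1/4000$. The stretch contains at most $T+1$ maximal runs of affine-scaling steps, and $0\le L<1$ throughout. Proposition 2(b) now gives $T/2000\le1+(T+1)/4000$, which bounds $T$. □

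Theorem 2 converts bounds for other path-following methods into bounds for Todd's algorithm. Let $\bar\chi_A$ be the supremum of $\|A^T(A\Theta A^T)^{-1}A\Theta\|$ over positive diagonal $\Theta$, and let $\bar\chi_A^*$ be its infimum over positive column scalings of $A$. We use two results, each for an algorithm started at any central pair.

- The algorithm of Dadush, Huiberts, Natura and Végh [4] reaches an optimal pair in $O(n^{2.5}\log n\,\log(\bar\chi^*_A+n))$ iterations.
- The algorithm of [2, Theorem 1.6] does so in $O\big(\binom nm n^{1.5}\log n\big)$ iterations.

In both, an iteration moves along a segment in $\mathcal N(1/2)$, apart from an optimal endpoint, and then takes a corrector step that preserves the gap. Both quantities therefore bound $S_{1/2}([\tau,\infty))$ for every $\tau$.

**Corollary 1** *From any strictly feasible $x^0$, the algorithm takes finitely many centering steps. If $x^0$ has a position, their number after the initial phase is*

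$$O\left(\min\left\{n^{2.5}\log n\,\log(\bar\chi^*_A+n),\ \binom nm n^{1.5}\log n\right\}\right),$$

*independently of $b$, $c$ and $x^0$.*

**Proof:** If $n\le2$, then $W=\{0\}$ and no centering occurs. Otherwise the bound follows from theorem 2 and the results just quoted.

It remains to show that some iterate has a position. If none does, the feasible region is bounded and all costs lie between those of $x^0$ and the analytic center. Comparing with the segment joining these two points shows that the barrier is bounded above at the centers $z^k$. After the initial phase its value at $x^k$ exceeds that at $z^k$ by $\Omega(\xi)\le\Phi<1$. So the iterates remain in a compact set of strictly feasible points. On that set the decrease $\gamma\|\bar c_p\|$ in cost at an affine-scaling step is bounded away from zero. By theorem 1 there are infinitely many such steps, a contradiction. □

The experiments in [12] might suggest that centering is never needed after the initial phase. The following example shows otherwise, and attains the order of the first bound in theorem 2.

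**Theorem 3** *Consider the problem*

$$\min\{x_3:\ x_1+x_2+x_3=1,\ x_3=x_4=\dots=x_n,\ x\ge0\},$$

*started at the feasible point with $x_1=1.6/n$ and $x_2=1.4/n$. For large $n$ this point has a position, the initial phase is empty, and the number of centering steps is at least a positive constant times $\ln n$. On the other hand, $K(\mathbb R)\le8\ln(n/2)$.*

**Proof:** The analytic center has $x_1=x_2=1/n$, so $x^0$ has a position. Let $\varrho=(x_1^2+x_2^2)^{1/2}$. The space $W/x$ is spanned by $(-x_2,x_1,0,\dots,0)$, so $\delta(x)=|x_1-x_2|/\varrho$. For $x_1>x_2$ this is an increasing function of $x_1/x_2$. Initially $.05<\delta<.1$.

A centering step transfers $\gamma x_1x_2/\varrho\le\gamma\varrho/2$ from $x_1$ to $x_2$. It keeps $x_1>x_2$, decreases $\varrho$, and leaves $\delta\ge\Delta-\gamma\ge.05$. The affine-scaling direction is

$$(d_1,d_2)=\lambda(x_1,x_2)/\varrho,\qquad d_j=-\lambda\varrho/x_3\ \ (j\ge3),\qquad \lambda=\left(1+(n-2)\varrho^2/x_3^2\right)^{-1/2}.$$

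A step in this direction multiplies $x_1/x_2$ by $1+\gamma\lambda\delta/(1+\gamma d_2)>1$. Thus $x_1>x_2$ and $\delta\ge.05$ at all iterates.

While $x_1+x_2\le1/\sqrt n$ we have $\lambda\ge1/\sqrt5$, so this factor is at least $1+1/280$. Now $(1+1/280)^{200}>2$, and $x_1/x_2\ge2$ implies $\delta>.3$. Hence at most 200 consecutive affine-scaling steps start in this region. Each multiplies $x_1+x_2$ by at most $1.2$, and centering preserves the sum. Leaving the region therefore takes at least $\ln(\sqrt n/3)/\ln1.2$ affine-scaling steps, which proves the lower bound.

On the central path, $z_1=z_2$ increases from $1/n$ to $1/2$, so $\int|p_1|\,d\tau=\ln(n/2)$. Since $p_1=p_2$, $p_3=\dots=p_n$ and $p^Tq=0$, we have $\kappa\le\|pq\|_1=4|p_1|(1+|p_1|)$. Hence $\min\{\sqrt\kappa,\kappa^2\}\le\min\{\sqrt\kappa,\kappa\}\le8|p_1|$. □

The proof also shows that the number three in theorem 1 cannot be replaced by a quantity that grows with $n$. We do not know its best value. The constant in theorem 2 is large, so that theorem accounts for the observations in [12] only qualitatively.

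## 4 Convergence Rate

Todd and Vial [12, Section 4] asked for a direct proof that each affine-scaling step reduces a gap or a barrier parameter by a factor $1-\text{constant}/\sqrt n$. Their path-following argument gave $O(nt)$ iterations for precision $t$, compared with $O(\sqrt n\,t)$ from the potential function. The desired reduction holds for the barrier parameter of the central point that has the same cost as the iterate.

**Proposition 6** *Each affine-scaling step of the algorithm from an iterate with a position increases that position by at least $.13/\sqrt n$. If $x^0$ has position $-\ln\mu_0$, then $k$ steps after the end of the initial phase the cost exceeds the optimal value by at most*

$$n\mu_0\exp\left(-\frac{.13\,(3k-2)}{4\sqrt n}\right).$$

**Proof:** Since $\|p\|\le\sqrt n$, we have $\|\ln(e-g)\|\le\sqrt n\,(\tau^+-\tau)$. Proposition 3 then gives

$$.14\le\|g\|\le\exp\left(\sqrt n\,(\tau^+-\tau)\right)-1,$$

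and $\ln1.14>.13$. By theorem 1, at least $(3k-2)/4$ of the $k$ steps are affine-scaling steps. Finally, an iterate with position $\tau$ has the cost of $z(\tau)$, which is within $n\exp(-\tau)$ of the optimal value. □

Thus, if $x^0$ has a position and $n\mu_0\le2^{O(t)}$, the primal gap falls below $2^{-t}$ within $O(\sqrt n\,t)$ steps after the initial phase. By corollary 1, the number of centering steps among them stays bounded as $t$ grows.
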